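# A SHORT CONVERGENCE PROOF FOR AN INERTIAL METHOD FOR HAMMERSTEIN EQUATIONS, WITH A NECESSARY CORRECTION

Claude

*Autonomous unpublished manuscript*

**Abstract.** Nnakwe, Izuchukwu and Ifebude state that an inertial algorithm converges strongly to a solution of $u+KFu=0$ whenever a solution exists and $F,K$ are everywhere defined maximal monotone maps on a real Hilbert space. We show that this statement is false, even if its step-size constant may depend on the maps and the starting points. We then give a short proof of a sharp corrected version. Under the original hypotheses, with no Lipschitz or boundedness condition, the coupled iterates converge strongly to a solution pair *if and only if their successive differences tend to zero*. This condition holds automatically for maps of at most linear growth. It also holds for maps bounded on bounded sets, provided the step-size constant is below an explicit threshold depending on the maps and the starting points.

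*Key words and phrases.* Monotone maps, Hammerstein equations, inertial algorithm, strong convergence.

*2020 Mathematics Subject Classification.* Primary: 47J25. Secondary: 47H05, 47H30.

## 1. Introduction

Let $\mathcal H$ be a real Hilbert space. A map $T:\mathcal H\to\mathcal H$ is *monotone* if $\langle Tu-Tv,u-v\rangle\ge0$ for all $u,v$. It is *maximal monotone* if, in addition, its graph lies in no larger monotone subset of $\mathcal H\times\mathcal H$. Two such maps $F,K$ define the *Hammerstein equation*
$$u+KFu=0. \tag{1.1}$$
The model case, on $L^2(\Omega)$, is
$$u(x)+\int_\Omega k(x,y)f(y,u(y))\,dy=0, \tag{1.2}$$
where $K$ is the integral operator with kernel $k$ and $Fu=f(\cdot,u(\cdot))$.

Explicit regularized iterations for monotone maps go back to Bruck [3], who assumed the iterates and their images to be bounded, and to Bakushinskii [1]. Chidume and Zegeye [4] treated (1.1) for bounded maps by passing to a monotone map on $\mathcal H\times\mathcal H$. Ofoedu and Onyi [9] considered Lipschitz maps, and Bello, Omojola and Yahaya [2] gave an inertial method for bounded maximal monotone maps.

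Nnakwe, Izuchukwu and Ifebude [8] studied the following algorithm, with $(u_0,v_0)$ and $(u_1,v_1)$ arbitrary:
$$\begin{cases}
y_n=u_n+\beta_n(u_n-u_{n-1}),\\
z_n=v_n+\beta_n(v_n-v_{n-1}),\\
u_{n+1}=(1-\xi_n\theta_n)y_n-\xi_n(Fy_n-z_n),\\
v_{n+1}=(1-\xi_n\theta_n)z_n-\xi_n(Kz_n+y_n),\qquad n\ge1.
\end{cases} \tag{1.3}$$
The parameters lie in $(0,1)$ and satisfy, for some $\gamma_0>0$:

(i) $\theta_n\to0$ and $\sum_n\xi_n\theta_n=+\infty$;

(ii) $\xi_n/\theta_n\to0$;

(iii) $(\theta_{n-1}-\theta_n)/(\xi_n\theta_n^2)\to0$;

(iv) $\beta_n\le\gamma_0\xi_n^3\theta_n$;

(v) $\xi_n\le\gamma_0\theta_n$.

Their main result makes the following assertion.

**Claim 1.1** ([8, Theorem 3.1]). *If $F,K:\mathcal H\to\mathcal H$ are maximal monotone, (1.1) is solvable and (i)–(v) hold, then $\{u_n\}$ converges strongly to a solution of (1.1).*

*Remark 1.1.* Claim 1.1 cannot be proved as stated. It fails for $\mathcal H=\mathbb R$ with the parameters suggested in [8] (Example 4.1). The argument in [8] chooses $\gamma_0$ in terms of the maps and the starting points, but the claim fails under that reading too (Example 4.2). The error is in Step 1 of that argument, where a bound for a monotone map on a prescribed ball is deduced from its local boundedness at the origin.

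In this paper, we keep the hypotheses of Claim 1.1 and prove that $w_n=(u_n,v_n)$ converges to a solution pair exactly when $\|w_{n+1}-w_n\|\to0$ (Theorem 3.1). We verify this condition for maps of at most linear growth, and for bounded maps when $\gamma_0$ is small enough (Theorem 3.2).

As in [1, 3, 8], we compare the iterates with the solutions of regularized equations. The simplification is that one application of the uniform boundedness principle lets the monotonicity term absorb the quadratic error of a step. Theorem 3.1 then follows from a single scalar recursion, with no preliminary bound on the iterates or their images and no separate estimates for the two coordinates. The results on resolvent convergence, local boundedness, quasi-boundedness and real sequences that [8] quotes are not assumed.

## 2. Preliminaries

Besides the contraction principle and the uniform boundedness principle, we use two classical facts of Minty [7] about a monotone map $T:\mathcal H\to\mathcal H$.

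- $T$ is maximal monotone if and only if $I+\lambda T$ is onto for some $\lambda>0$, and then it is onto for every $\lambda>0$.
- If $T$ is continuous, then it is maximal monotone. This is needed only for the examples.

Let $F,K:\mathcal H\to\mathcal H$ be maximal monotone. Following [4], define on the Hilbert space $\mathcal Q=\mathcal H\times\mathcal H$ the map
$$A(u,v)=(Fu-v,\;Kv+u).$$
Its zeros are the *solution pairs* $(u,Fu)$, where $u$ solves (1.1). The next lemma is classical. We prove it by the Cauchy-sequence argument of Halpern [6].

**Lemma 2.1.** *Suppose that $A$ has a zero. For each $t>0$ there is a unique $p_t$ with $Ap_t+tp_t=0$. As $t\downarrow0$, $p_t$ converges strongly to the zero $p$ of $A$ of least norm. Moreover,*
$$\|p_s-p_t\|\le\frac{|s-t|}{s}\,\|p\|,\qquad s,t>0. \tag{2.1}$$

*Proof.* Write $A=T+S$, where $T(u,v)=(Fu,Kv)$ and $S(u,v)=(-v,u)$. Since $S$ is a skew linear isometry, $A$ is monotone. The map $J=(I+\frac12T)^{-1}$ is everywhere defined and nonexpansive. For $f\in\mathcal Q$, the contraction $w\mapsto J(f-\frac12Sw)$ has a fixed point, which solves $w+\frac12Aw=f$. Hence $A$ is maximal monotone and $p_t$ exists. It is unique by monotonicity.

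Let $p_0$ be any zero of $A$. For $s,t\ge0$, monotonicity gives
$$\langle sp_s-tp_t,\,p_s-p_t\rangle\le0, \tag{2.2}$$
that is, $(s+t)\|p_s-p_t\|^2\le(s-t)(\|p_t\|^2-\|p_s\|^2)$. Therefore
$$\|p_s-p_t\|^2\le\|p_t\|^2-\|p_s\|^2,\qquad s>t\ge0.$$
So, as $t\downarrow0$, the norms $\|p_t\|$ increase and stay at most $\|p_0\|$, and $p_t$ is Cauchy. Call the limit $p$. Since $Ap_t=-tp_t\to0$, maximality gives $Ap=0$. The last display also gives $\|p-p_0\|^2\le\|p_0\|^2-\|p\|^2$, so $p$ is the unique zero of least norm. Finally, (2.2) can be written as $s\|p_s-p_t\|^2\le(t-s)\langle p_t,p_s-p_t\rangle$, which implies (2.1). $\square$

## 3. Main Results

Put $w_n=(u_n,v_n)$, $x_n=(y_n,z_n)$ and $\sigma_n=\xi_n\theta_n$. Algorithm (1.3) becomes
$$x_n=w_n+\beta_n(w_n-w_{n-1}),\qquad g_n=Ax_n+\theta_nx_n,\qquad w_{n+1}=x_n-\xi_ng_n.$$
Conditions (i)–(iv) imply that $\xi_n\to0$ and
$$\xi_n^2+\beta_n+\frac{|\theta_{n-1}-\theta_n|}{\theta_n}=o(\sigma_n). \tag{3.1}$$
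In this section, $\beta_n=0$ is also allowed.

**Theorem 3.1.** *Let $F,K:\mathcal H\to\mathcal H$ be maximal monotone, let (1.1) be solvable, and assume (i)–(iv). For any starting points in (1.3), the following are equivalent:*

(a) *$\|w_{n+1}-w_n\|\to0$;*

(b) *$u_n\to u^*$ and $v_n\to Fu^*$ strongly, where $u^*$ solves (1.1).*

*When they hold, $(u^*,Fu^*)$ is the solution pair of least norm.*

*Proof.* Clearly (b) implies (a). Assume (a), and let $q_n=p_{\theta_n}$, so that $q_n\to p$. Set
$$a_{n+1}=\|w_{n+1}-q_n\|,\qquad d_n=\|x_n-q_n\|,\qquad s_n=\langle g_n,x_n-q_n\rangle.$$
It suffices to show that $a_n\to0$. Since $A$ is monotone and $Aq_n+\theta_nq_n=0$, we have $s_n\ge\theta_nd_n^2$.

**Step 1.** *A bound for $g_n$.* Fix $h\in\mathcal Q$. Monotonicity of $A+\theta_nI$ at the points $x_n$ and $p+h$ gives
$$\begin{aligned}
\langle g_n,h\rangle&\le\langle g_n,x_n-p\rangle-\langle(A+\theta_nI)(p+h),\,x_n-p-h\rangle\\
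&\le s_n+\|g_n\|\,\|q_n-p\|+C_h(1+d_n),
\end{aligned}$$
where $C_h$ does not depend on $n$. The same holds for $-h$. By the uniform boundedness principle, the vectors
$$\frac{g_n}{1+d_n+s_n+\|g_n\|\,\|q_n-p\|}$$
form a bounded sequence. Since $q_n\to p$, there is a constant $C$ such that, for large $n$,
$$\|g_n\|\le C(1+d_n+s_n). \tag{3.2}$$

**Step 2.** *Absorbing the quadratic error.* Multiply (3.2) by $\|g_n\|$ and use $C\|g_n\|(1+d_n)\le\frac12\|g_n\|^2+C^2(1+d_n^2)$. This gives
$$\|g_n\|^2\le2C\|g_n\|s_n+2C^2(1+d_n^2).$$
By (a), $\xi_ng_n=x_n-w_{n+1}\to0$. Thus, for large $n$, we have $2C\xi_n\|g_n\|\le1$ and
$$\begin{aligned}
a_{n+1}^2&=d_n^2-2\xi_ns_n+\xi_n^2\|g_n\|^2\\
&\le d_n^2-\xi_ns_n+2C^2\xi_n^2(1+d_n^2)\\
&\le(1-\sigma_n)d_n^2+o(\sigma_n)(1+d_n^2).
\end{aligned} \tag{3.3}$$

**Step 3.** *Convergence.* By (a), (2.1) and (3.1),
$$d_n\le a_n+\beta_n\|w_n-w_{n-1}\|+\|q_n-q_{n-1}\|=a_n+o(\sigma_n).$$
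Hence $d_n^2\le a_n^2+o(\sigma_n)(1+a_n^2)$, and (3.3) yields
$$a_{n+1}^2\le(1-\sigma_n)a_n^2+o(\sigma_n)(1+a_n^2).$$
For each $\varepsilon>0$ and all large $n$, it follows that
$$a_{n+1}^2-\varepsilon\le\left(1-\tfrac12\sigma_n\right)(a_n^2-\varepsilon).$$
Since $\sum_n\sigma_n=+\infty$, iterating gives $\limsup_n a_n^2\le\varepsilon$. Thus $a_n\to0$ and $w_n\to p$. $\square$

*Remark 3.1.* Step 1 adapts the familiar uniform-boundedness proof that monotone maps are locally bounded (see [5, 10] for that theorem). Inequality (3.2) is a quantitative form of quasi-boundedness, the property that [8] proposed to exploit. The end of Step 3 is the usual proof of the sequence lemma in [11].

We now give two cases in which condition (a) can be checked in advance. Fix a zero $w^*$ of $A$ and, for $r>0$, put
$$M(r)=4r+\sup_{\|x-w^*\|\le3r}\|Ax\|,\qquad \gamma(r)=\frac{r^2}{2M(r)^2}.$$

**Theorem 3.2.** *Let $F,K:\mathcal H\to\mathcal H$ be maximal monotone, let (1.1) be solvable, and assume (i)–(v). Suppose that one of the following holds:*

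(A) *$M(r)<+\infty$ and $\gamma_0\le\gamma(r)$ for some positive $r\ge\max\{2\|w^*\|,\|w_0-w^*\|,\|w_1-w^*\|\}$;*

(B) *$\|Fu\|+\|Ku\|\le L(1+\|u\|)$ for some $L$ and all $u$, with $\gamma_0$ and the starting points arbitrary.*

*Then $(u_n,v_n)$ converges strongly to the solution pair of least norm.*

*Proof.* Let $r>0$ satisfy $r\ge2\|w^*\|$ and $M=M(r)<+\infty$, and let $B_r$ be the closed ball of radius $r$ about $w^*$. Suppose that $w_{n-1},w_n\in B_r$ and
$$\max\{\xi_n^2,\beta_n\}\le\gamma(r)\sigma_n. \tag{3.4}$$
Then $\|x_n-w^*\|\le(1+2\beta_n)r\le3r$, so $\|g_n\|\le M$. Also,
$$2\langle g_n,x_n-w^*\rangle\ge2\theta_n\langle x_n,x_n-w^*\rangle\ge\theta_n\left(\|x_n-w^*\|^2-\|w^*\|^2\right).$$
Using $(1+2\beta_n)^2\le1+8\beta_n$ and $8r^2\le M^2/2$, we obtain
$$\begin{aligned}
\|w_{n+1}-w^*\|^2&\le(1-\sigma_n)(1+8\beta_n)r^2+\tfrac14\sigma_nr^2+\xi_n^2M^2\\
&\le r^2-\sigma_n\left(\tfrac34r^2-\tfrac32\gamma(r)M^2\right)=r^2.
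\end{aligned}$$
Thus $w_{n+1}\in B_r$.

In case (A), (3.4) holds for all $n$, and the induction starts at $n=1$. In case (B), $\inf_{r\ge1}\gamma(r)>0$. By (3.1), there is then an $N$ such that (3.4) holds for all $n\ge N$ and all $r\ge1$. Choose $r\ge\max\{1,2\|w^*\|\}$ with $w_{N-1},w_N\in B_r$, and start the induction at $N$.

In both cases, $\|w_{n+1}-w_n\|\le2r\beta_n+M\xi_n$ for large $n$. This tends to zero, so Theorem 3.1 applies. $\square$

*Remark 3.2.* Case (A) covers all maps bounded on bounded sets, once $\gamma_0$ is small enough. In case (B), Claim 1.1 holds exactly as stated. This case includes Lipschitz maps. It also includes (1.2) on $L^2(\Omega)$ when $K$ is bounded and monotone and $f$ is a Carathéodory function, nondecreasing in its second variable, with $|f(y,t)|\le a(y)+b|t|$ for some $a\in L^2(\Omega)$ and $b\ge0$.

## 4. Counterexamples

This section shows that Claim 1.1 needs an additional hypothesis. It is not used in the proofs above. Both examples rest on the following observation.

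**Lemma 4.1.** *Suppose that $F$ is continuous, that $\|Ax\|\ge\|x\|^2$ whenever $\|x\|\ge R$, and that $\xi_{n+1}\ge\frac34\xi_n$ for all $n$. If*
$$\|w_n\|\ge\max\{R,\ \|w_{n-1}\|,\ 3/\xi_n\} \tag{4.1}$$
*for one index $n=m$, then $\{u_n\}$ does not converge strongly.*

*Proof.* If (4.1) holds at $n$, then $\|x_n\|\ge(1+\beta_n)\|w_n\|-\beta_n\|w_{n-1}\|\ge\|w_n\|$. Hence
$$\|w_{n+1}\|\ge\xi_n\|x_n\|^2-\|x_n\|\ge2\|w_n\|,$$
and (4.1) holds at $n+1$. By induction, $\xi_n\|x_n\|\ge3(3/2)^{n-m}\to+\infty$.

If $\{u_n\}$ converged, then $y_n$, $Fy_n$ and
$$\xi_nz_n=u_{n+1}-(1-\sigma_n)y_n+\xi_nFy_n$$
would all be bounded. So would $\xi_nx_n$, a contradiction. $\square$

**Example 4.1** (Claim 1.1 as stated). Let $\mathcal H=\mathbb R$ and $Fu=Ku=u^3$. These maps are maximal monotone, and $0$ solves (1.1). Take the parameters of [8],
$$\theta_n=(n+1)^{-1/9},\qquad\xi_n=(n+1)^{-1/3},\qquad\beta_n=(n+1)^{-10/9},$$
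which satisfy (i)–(v) with $\gamma_0=1$, and also $\xi_{n+1}\ge\frac34\xi_n$.

For $x=(y,z)$ we have $\langle Ax,x\rangle=y^4+z^4\ge\frac12\|x\|^4$, so we may take $R=2$. If $w_0=w_1=(3,3)$, then (4.1) holds at $n=1$, because $3\sqrt2\ge3\cdot2^{1/3}$. Therefore $\{u_n\}$ diverges.

**Example 4.2** (Claim 1.1 with $\gamma_0$ depending on the data). We construct continuous maximal monotone maps $F,K$ with $F0=K0=0$, and fixed starting points, with the following property. For **every** $\gamma_0>0$, there are parameters satisfying (i)–(v) for which $\{u_n\}$ does not converge strongly.

*The maps.* Regard $\mathcal H=L^2([0,1];\mathbb C)$ as a real Hilbert space, and put $e_t(\lambda)=e^{-2\pi it\lambda}$. These are unit vectors, and
$$\langle e_t,e_\tau\rangle=\frac{\sin2\pi(t-\tau)}{2\pi(t-\tau)},\qquad t\ne\tau.$$
In particular, the $e_j$ with $j$ an integer are orthonormal. For $j\ge2$, let $r_j=\frac12+\frac1{2j}$ and fix $b_j\in(r_{j+1},r_j)$. With constants $c_j\ge j$ to be chosen later, define
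$$(Bu)(\lambda)=i(2\pi\lambda-1)u(\lambda),\qquad Pu=(\|u\|-2)_+^2\,u,\qquad Wu=\sum_{j\ge2}c_j\big(\langle u,e_j\rangle-b_j\big)_+e_j.$$
The map $B$ is bounded, linear and skew, and $P$ is the gradient of a convex $C^1$ function. The map $W$ is modelled on the standard example of a continuous convex function that is unbounded on a ball. Its terms are continuous and monotone, and the sum is locally finite because $\langle u,e_j\rangle\to0$ and $b_j>\frac12$. Thus
$$F=B+P+W,\qquad K=B+P$$
are continuous and monotone, and they vanish at $0$.

For $x=(y,z)$,
$$\langle Ax,x\rangle\ge\langle Py,y\rangle+\langle Pz,z\rangle\ge\tfrac12\|x\|^2\left(\|x\|/\sqrt2-2\right)_+^2.$$
So we may take $R=20$ in Lemma 4.1, whatever the $c_j$ are. We start from $w_0=w_1=(e_0,-ie_0)$.

*The parameters.* Fix an integer $k\ge2$. For an integer $N\ge k$ and $0<\delta\le1/k$, set
$$\xi_n=\min\{N^{-1},n^{-1/3}\},\qquad
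\theta_n=\begin{cases}-\log r_k,&n\le N,\\ \xi_n^{1/3},&n>N,\end{cases}\qquad
\beta_n=\delta\xi_n^3\theta_n.$$
These lie in $(0,1)$, and $\xi_{n+1}\ge\frac34\xi_n$. For $n\ge N^3$ we have $\xi_n=n^{-1/3}$ and $\theta_n=n^{-1/9}$, so (i)–(iii) hold. For large $N$, (iv) and (v) hold with $\gamma_0=1/k$.

*A linear iteration.* Use bars for the iterates of (1.3) with both $F$ and $K$ replaced by $B$. By induction,
$$\bar v_n=-i\bar u_n,\qquad \bar z_n=-i\bar y_n,\qquad \bar u_{n+1}(\lambda)=\big(1-\xi_n(\theta_n+2\pi i\lambda)\big)\bar y_n(\lambda).$$
First take $\delta=0$. For $0\le n\le kN$ and $t=n/N$, taking logarithms gives
$$\bar y_{n+1}(\lambda)=\prod_{l=1}^n\Big(1-\frac{\theta_l+2\pi i\lambda}{N}\Big)=r_k^{\min\{t,1\}}e_t(\lambda)+O(N^{-1/3}),$$
uniformly in $n$ and $\lambda$, with $k$ fixed.

Consider the limiting curve $\varphi(t)=r_k^{\min\{t,1\}}e_t$ for $0\le t\le k$. It lies in the closed unit ball, and for $j\ge2$ it satisfies:

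- $\langle\varphi(t),e_j\rangle\le\frac1{2\pi}<\frac12<b_j$ if $j>k$ or $t\le1$, since then $|t-j|\ge1$;
- $\langle\varphi(t),e_j\rangle\le r_k<b_{k-1}\le b_j$ if $j<k$ and $t\ge1$;
- $\langle\varphi(k),e_k\rangle=r_k>b_k$.

The margins in these inequalities are uniform in $t$ and $j$. Moreover, for fixed $N$, the finitely many iterates in question depend continuously on $\delta$. We can therefore fix $N$ large, and then $\delta>0$ small, so that
$$\|\bar y_n\|=\|\bar z_n\|<2,\qquad\langle\bar y_n,e_j\rangle<b_j\qquad(1\le n\le kN+1,\ j\ge2,\ j\ne k),$$
while $\langle\bar y_{kN+1},e_k\rangle>b_k$. Let $m$ be the first index with $\langle\bar y_m,e_k\rangle>b_k$. None of these choices involves any $c_j$.

*Divergence.* The terms $P$ and $W$ vanish at all steps before the $m$th. Hence $w_n=\bar w_n$ for $n\le m$, and
$$w_{m+1}=\bar w_{m+1}-\xi_mc_k\big(\langle\bar y_m,e_k\rangle-b_k\big)(e_k,0).$$
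Choose $c_k\ge k$ so large that (4.1) holds at $n=m+1$. This choice is independent of the other $c_j$, so we may make it for every $k\ge2$. That fixes $F$.

Given $\gamma_0>0$, take $k\ge\max\{2,1/\gamma_0\}$. The corresponding parameters satisfy (i)–(v), and by Lemma 4.1 the sequence $\{u_n\}$ does not converge strongly.

*Remark 4.1.* In Example 4.2, $\langle Fe_k,e_k\rangle=c_k(1-b_k)\ge k/4$. So $A$ is unbounded on the closed unit ball, contrary to the bound used in Step 1 of the proof in [8].

## 5. Conclusion

The unconditional statement in [8] is false, and shrinking $\gamma_0$ does not repair it. Under the hypotheses of that statement, the pairs generated by (1.3) converge strongly to a solution pair precisely when their successive differences tend to zero. The proof needs one application of uniform boundedness and one scalar recursion. The criterion is met by maps of at most linear growth, and by maps bounded on bounded sets when $\gamma_0$ is below the threshold in Theorem 3.2.
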